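# The Minimax Regret of Contextual Low-Rank Bandits Is Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with $S$ contexts and $K$ arms whose mean rewards form an unknown matrix of rank $r$. We give an algorithm with regret $\widetilde O(r\sqrt{(S+K)T})$. It needs no incoherence, condition number or gap assumption, and does not know the context distribution. Counting parameters suggests the smaller rate $\sqrt{r(S+K)T}$, which is correct when the contexts fall into $r$ clusters. We show that this rate is unattainable for rank $r$: a construction from Ruzsa–Szemerédi graphs forces regret $\Omega(r\sqrt{KT})$. For large instances with $S=O(K)$, the two bounds determine the minimax regret up to logarithmic factors.

## 1 Introduction

A recommender that serves $S$ users from a catalog of $K$ items can run one bandit algorithm per user, at total regret $\widetilde O(\sqrt{SKT})$. Collaborative filtering aims to do better by assuming that the preference matrix has low rank. Lee et al. [16] asked whether this assumption alone allows $SK$ to be replaced with $(S+K)\,\mathrm{poly}(r)$. They gave a positive answer when the matrix has only $r$ distinct rows.

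For general rank $r$, two requirements separate the problem from ordinary matrix completion.

- ENTRYWISE ACCURACY: a small average error is not enough, since one missed entry in a row may be that user's best item.
- RESTRICTED EXPLORATION: precise measurements are affordable only on near-optimal entries. The instance dictates the pattern that these entries form.

### 1.1 The Model

The unknown matrix $M\in[-1,1]^{S\times K}$ has rank at most $r\le\min\{S,K\}$. In round $t$, the learner sees a context $u_t$ drawn independently from an unknown distribution $\nu$. It picks an arm $a_t$ and receives a fresh sample from the reward distribution of $(u_t,a_t)$. That distribution has mean $M(u_t,a_t)$ and 1-subgaussian noise. The learner knows $S,K,r,T$, and its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_aM(u_t,a)-M(u_t,a_t)\Big).$$

### 1.2 Our Results

> **Theorem 1** (informal). *Some algorithm has regret $\widetilde O(r\sqrt{(S+K)T})$ on every instance.*

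A rank-$r$ matrix has only $r(S+K)$ parameters, so this bound appears to lose a factor $\sqrt r$. The loss is necessary.

> **Theorem 2** (informal). *If $S,K\ge r^{C\log\log r}$ and $T\ge K^9$, every algorithm has regret $\Omega(r\sqrt{KT})$ on some instance. If only $S,K\ge r^2$, the lower bound is $r^{1-o(1)}\sqrt{KT}$.*

*Remark* 1.1. The bounds match when $S=O(K)$, which includes square matrices. For $S\gg K$, a factor of at most $\sqrt r$ remains between Theorem 1 and the lower bound of [16].

*Remark* 1.2. Theorem 1 is a statistical result. The algorithm takes exponential time, and we do not optimize its logarithmic factors.

| result | structure assumed | regret, up to logarithms |
|---|---|---|
| separate bandits | none | $\sqrt{SKT}$ |
| Lee et al. [16] | $r$ distinct rows | $\sqrt{r^3(S+K)T}$ |
| Lu and Zhang [17] | $r$ distinct rows | $\sqrt{r(S+K)T}$ |
| Jedra et al. [13] | rank $r$, incoherent, well conditioned | $\mathrm{poly}(r)(S+K)^{3/4}\sqrt T$ |
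| **Theorem 4.3** | rank $r$ | $r\sqrt{(S+K)T}$ |
| lower bound [16] | $r$ distinct rows | $\Omega(\sqrt{r(S+K)T})$ |
| **Theorem 5.1** | rank $r$ | $\Omega(r\sqrt{KT})$ |

Table 1: Regret bounds for structured contextual bandits.

### 1.3 Our Techniques and Algorithms

Suppose $S=K$, and each row and column has $D$ entries still in contention. Measure $m$ random entries per row. If a predictor from a family of size $e^{\mathcal K}$ fits them all, it errs on at most about $\mathcal KD/m$ entries. So $m\approx r^2$ suffices to get most rows entirely right, provided $\mathcal K\approx r^2S/D$.

We construct such a family through a decoder that reads samples and short *advice*. The advice names some anchor columns and reports their latent features. Each row estimates its own features from the anchors it meets, and each column is then regressed on those estimates. Two difficulties arise.

- There may be $r^2S/D$ anchors, so reporting $r$ numbers for each costs a factor $r$ too much. We report them through Gaussian noise. An anchor that helps a $1/\ell$ fraction of its rows then costs only $\widetilde O(r/\ell)$ nats. A determinant potential shows that each row needs help $\widetilde O(r)$ times, which gives the required total.
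- Noisy features bias least squares, and the bias may concentrate on a row's best entry. We remove it by iterating with independent reports.

For the lower bound, we show that a matrix of rank $O(r)$ can force the learner to test each arm on about $r^2$ contexts.

### 1.4 Related Work

**Clustered contexts.** The closest works are Lee et al. [16] and Lu and Zhang [17], who treat matrices with $r$ distinct rows. Pal et al. [19] study that model under incoherence. There, $r$ arms suffice to serve all contexts. At rank $r$, each context may have its own best arm, and Theorem 2 shows that the minimax rates differ.

**Low-rank rewards.** Lee et al. also handle general rank by discretization, with an exponent of $T$ that tends to 1 as $r$ grows. Under incoherence, Jain and Pal [12] obtain $T^{2/3}$ regret, and $\sqrt T$ for rank one. Jedra et al. [13] use entrywise subspace recovery.

**Completion without incoherence.** Hazan et al. [11] and Kelner et al. [14] recover part of a matrix without incoherence assumptions. We need noisy entrywise recovery on a prescribed pattern, with no queries outside it.

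**Tools.** We use boosting [10] and Occam's razor [6]. Our potential is in the style of barrier arguments [4]. The noisy description of anchors parallels the Gaussian-shift proof of the dual Sudakov inequality [7]. Other borrowed tools are credited where they appear.

### 1.5 Roadmap

Section 2 collects preliminaries. Section 3 builds a weak predictor, and Section 4 turns it into a regret bound. Section 5 proves the lower bound.

## 2 Preliminaries

Write $\|x\|_A^2=x^\top Ax$. Assume $S,K,T\ge2$, and let $\Lambda=\lceil C_0\ln(SKT)\rceil\ge5000$ for a large absolute constant $C_0$. The notation $\widetilde O$ hides fixed powers of $\Lambda$, and "poly" denotes a fixed power of $SKT\Lambda$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\Lambda)}$. For large $C_0$, this survives a union bound over poly many events.

### 2.1 Bounded Factors

Choose a maximum-volume basis among the columns of $M$, a barycentric spanner [3]. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. Hence
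$$M(u,a)=\langle\theta_u,\phi_a\rangle,\qquad\theta_u,\phi_a\in[-1,1]^r.$$
This factorization is used only in the analysis.

### 2.2 Useful Inequalities

**Fact 2.1** (see [15]). *If $z\sim\mathcal N(0,\Sigma)$, then $\Pr[\|z\|^2>5\Lambda\operatorname{tr}\Sigma]\le e^{-\Lambda}$.*

The next lemma is a matrix version of the leverage-reducing weights of Cohen et al. [8].

**Lemma 2.2.** *Let $P_u\succeq0$ be finitely many $r\times r$ matrices, and let $D,\rho>0$. There are weights $w_u\in(0,1]$ such that $A=\frac1rI+\frac1D\sum_uw_uP_u$ satisfies $w_u\operatorname{tr}(A^{-1}P_u)\le\rho$ for all $u$. At most $rD/\rho$ of the weights are below 1.*

*Proof.* Maximize $\frac\rho D\sum_u\ln w_u-\ln\det A$. A maximizer exists because $A\succeq I/r$. Differentiating in $\ln w_u$ gives the inequality, with equality if $w_u<1$. The count follows from $\sum_uw_u\operatorname{tr}(A^{-1}P_u)\le rD$. □

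We also need matrix concentration with a normalization that is chosen adaptively.

**Lemma 2.3.** *Let $G_k\succ0$ and $N_k\succeq0$ be predictable, with $G_k\succeq G_{k-1}+N_k$ and $\operatorname{tr}(G_k^{-1}N_k)\le1/(5\Lambda^2)$. Let $\zeta_k\sim\mathcal N(0,N_k)$ given the past. Then $\sum_{i\le k}\zeta_i\zeta_i^\top\preceq9G_k$ with probability at least $1-2ke^{-\Lambda}$.*

*Proof.* Replace $\zeta_k$ by 0 if $\|\zeta_k\|^2_{G_k^{-1}}>1/\Lambda$. By Fact 2.1, this happens with probability at most $e^{-\Lambda}$ per step. Put $X_k=\sum_{i\le k}\zeta_i\zeta_i^\top$ and $\Phi_k=\operatorname{tr}[(G_k^{-1}X_k)^\Lambda]$.

Choose coordinates with $G_k=I$, and write $X=X_{k-1}$, $N=N_k$ and $z=\zeta_k$. We have $G_{k-1}^{-1}\succeq I+N$. Monotonicity and convexity of the trace power give
$$\Phi_{k-1}\ge\operatorname{tr}[(X+X^{1/2}NX^{1/2})^\Lambda]\ge\operatorname{tr}X^\Lambda+\Lambda\operatorname{tr}(X^\Lambda N).$$
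Now expand $\Phi_k=\operatorname{tr}[(X+zz^\top)^\Lambda]$. A term with $j\ge1$ copies of $zz^\top$ equals $\prod_{i=1}^jz^\top X^{k_i}z$, where $\sum k_i=\Lambda-j$. By Hölder's inequality, it is at most $\|z\|^{2(j-1)}z^\top X^{\Lambda-j}z$. Since $\binom\Lambda j\le\Lambda\binom{\Lambda-1}{j-1}$,
$$\Phi_k\le\operatorname{tr}X^\Lambda+\Lambda z^\top(X+I/\Lambda)^{\Lambda-1}z.$$
For $x\ge0$ we have $(x+1/\Lambda)^{\Lambda-1}\le x^\Lambda+3^\Lambda$, by considering $x\ge2$ and $x<2$ separately. Also $\mathbb Ezz^\top\preceq N$. Thus $\mathbb E\Phi_k\le\mathbb E\Phi_{k-1}+3^\Lambda$, and Markov's inequality gives $\Pr[\Phi_k>9^\Lambda]\le k3^{-\Lambda}$. □

## 3 A Weak Predictor with Short Advice

Fix $\varepsilon\in[1/T,1/2]$ and a set $E$ of entries lying in $n$ rows. Assume no row holds more than $2|E|/n$ of them.

We are given disjoint *groups* in $E$. Each group $g$ consists of $D\le n$ entries of one column, whose feature we denote by $\phi_g$. We identify $g$ with its set of rows. We are also given a distribution $\omega$ on groups. The goal is to predict accurately on most groups under $\omega$, while abstaining on few entries.

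**Parameters.** Let $\rho=r\Lambda^3$. A *level* is a power of two $\ell\in[1,r\Lambda^4]$. Put $b_\ell=\lceil2nr\Lambda\ell/D\rceil$ and $b=\sum_\ell b_\ell$. There is one *phase* for each $s=r^2,r^2/2,\dots$ with $s>\varepsilon^2$. In phase $s$, set
$$\sigma^2=\frac s{r\Lambda^5},\qquad\lambda=\frac{\sigma^2}r,\qquad\kappa=5\sigma\sqrt\Lambda.$$
There are at most $\Lambda/10$ levels and at most $\Lambda/10$ phases.

**Data.** Each phase has its own independent data, all collected before any advice is read.

- *Lists.* For each level $\ell$, draw $b_\ell$ lists. Each contains $\Lambda^3$ independent groups from $\omega$.
- *Row samples.* For each occurrence of $g$ on a level-$\ell$ list and each $u\in g$, average $\lceil\Lambda/(\ell\sigma^2)\rceil$ rewards of the entry $(u,g)$. A row is *overloaded* if its number of requests exceeds $\Lambda^3$ times the average over rows. Its row samples are not collected.
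- *Column samples.* For each $g$, draw $4\Lambda$ batches of $\lceil20r/\kappa^2\rceil$ pairs $(u,y)$. Here $u$ is uniform in $g$, and $y$ is one reward of $(u,g)$.

Summing over levels and phases, the lists have total length $O(nr^2\Lambda^9/D)$. Each row gives $\widetilde O(r^2/\varepsilon^2)$ row samples, and each group gives $\widetilde O(r^2/\varepsilon^2)$ column samples.

**Advice.** Advice is a sequence of vectors in $\mathbb R^r$ and *symbols*. A symbol is either STOP or a triple: a level $\ell$, a position on a list, and a scale $c>0$ with $c^2\in\{2^i:|i|\le b+\Lambda\}$. There are at most $e^\Lambda$ symbols.

---

**Algorithm 1** `Decode`(data, advice)

Initialize $R_g=g$, $\hat\phi_g=0$ and $B_g=rI$ for every group. In each phase, do the following.

1. Set $V_u=W_u=\lambda I$ for every row.
2. Repeat the following *step*.
   - (a) For every $g$, obtain $w_{gu}$ and $A_g$ from Lemma 2.2 applied to $\{W_u^{-1}\}_{u\in R_g}$.
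   - (b) Read a symbol. Leave the loop if it is STOP or its level has no unused list. Otherwise use up the next list of that level, and let $g$ be the group at the named position.
   - (c) Set $N=(r\Lambda^6A_g+B_g/\sigma^2)^{-1}$ and $\mu=cNB_g\hat\phi_g/\sigma^2$. Read vectors $\psi^{\rm sel},\psi^0$.
   - (d) *Select* each $u\in R_g$ with $w_{gu}\|\psi^{\rm sel}\|^2_{W_u^{-1}}\ge2$. For each selected row, update
   $$V_u\gets V_u+w_{gu}\psi^0\psi^{0\top},\qquad W_u\gets W_u+w_{gu}(\psi^0\psi^{0\top}-300N).$$
3. For every completed step, read further vectors $\psi^1,\dots,\psi^\Lambda$.
4. Remove from each $R_g$ the overloaded rows and the rows with $w_{gu}<1$.
5. For every row that is not overloaded, compute $\hat\theta_u$ by (3.1).
6. Set $H_g=\kappa^2A_g+\frac1D\sum_{u\in R_g}\hat\theta_u\hat\theta_u^\top$. Average $\mathbf 1[u\in R_g]H_g^{-1}\hat\theta_uy$ over each batch of column samples. Let $\hat\phi_g$ be a batch average that is within $2\kappa$, in $H_g$-norm, of more than half of the batch averages. If there is none, use 0.
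7. Remove from $R_g$ the rows with $\|\hat\theta_u\|^2_{H_g^{-1}}>\rho$. Set $B_g=4\rho H_g$.

After the last phase, predict $\langle\hat\theta_u,\hat\phi_g\rangle$ for $u\in R_g$, and abstain elsewhere.

---

Ties are broken by a fixed rule. Line 6 is the median trick of Nemirovski and Yudin [18], in the form used in [1].

To define line 5, fix a row $u$ and index by $i$ the steps that selected it. Let $\psi_i^j$ be $\sqrt{w_{gu}}\,\psi^j$, using that step's weight. Let $y_i$ be $c\sqrt{w_{gu}}$ times the row-sample average for that step's list position. Starting from $\vartheta^0=0$, compute
$$\vartheta^j=\vartheta^{j-1}+V_u^{-1}\Big(\sum_i\psi_i^0\big(y_i-\langle\psi_i^j,\vartheta^{j-1}\rangle\big)-\lambda\vartheta^{j-1}\Big),\qquad\hat\theta_u=\vartheta^\Lambda.\tag{3.1}$$

The following holds for arbitrary advice.

**Claim 3.1.**

*(a) In every step, $w_{gu}\operatorname{tr}(W_u^{-1}N)\le\Lambda^{-3}$ for all $u\in R_g$. Throughout, $(3/4)^b\lambda I\preceq W_u\preceq V_u$.*

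*(b) `Decode` abstains on at most $4|E|/\Lambda^2$ entries of the groups.*

*Proof.* (a) The trace bound follows from Lemma 2.2 and $N\preceq A_g^{-1}/(r\Lambda^6)$. It implies $W_u-300w_{gu}N\succeq\frac34W_u$, and there are at most $b$ steps.

(b) In one phase, the weight test and line 7 each remove at most $rD/\rho=D/\Lambda^3$ entries per group. The overloaded rows hold at most $2|E|/\Lambda^3$ entries. Sum over the phases. □

**High-Level Idea.** We compare two ways to generate advice. *Blind advice* chooses symbols uniformly, and draws all vectors of a step independently from $\mathcal N(\mu,N)$. The learner can generate it. *Informed advice* knows the factorization and makes `Decode` succeed. The divergence between the two is small, so a bounded number of blind attempts contains a success.

Call $g$ *live* in phase $s$ if $\|\phi_g-\hat\phi_g\|^2_{B_g}\le s$ when the phase starts. Call $g$ *uncovered* if currently $\|\phi_g\|^2_{A_g}>2$.

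**Claim 3.2.** *Every uncovered group has a level $\ell$ and a permitted scale $c$ such that*

*(a) $c^2\|\phi_g\|^2_{A_g}\le\Lambda/\ell$, and hence $c^2\le\Lambda/\ell$;*

*(b) at least $D/\ell$ rows of $R_g$ satisfy $c^2w_{gu}\|\phi_g\|^2_{W_u^{-1}}\ge4$.*

*Proof.* Put $\alpha=\|\phi_g\|^2_{A_g}$, and sort the numbers $w_{gu}\|\phi_g\|^2_{W_u^{-1}}$ as $z_1\ge z_2\ge\cdots$. Their sum is at least $D(\alpha-1)\ge D\alpha/2$. Each is at most $\rho\alpha$, by Lemma 2.2.

With $h=1+\ln D$, some $k$ therefore has $kz_k\ge D\alpha/(2h)$. Choose powers of two with $D/k\le\ell<2D/k$ and $4\le c^2z_k<8$. Then (b) holds. Moreover $\ell<4h\rho\le r\Lambda^4$, and $c^2\alpha\le16hk/D\le32h/\ell\le\Lambda/\ell$. Finally, Claim 3.1a gives $z_k\le(4/3)^br/\lambda$, so $c^2\ge2^{-b-\Lambda}$. □

Assign one such pair $(\ell,c)$ to each uncovered group. Informed advice acts as follows.

- It looks for a level whose live uncovered groups have $\omega$-mass at least $\Lambda^{-2}$. If there is none, it sends STOP.
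- Otherwise it takes the smallest such level and names the first such group on the next list, with that group's scale. If no list remains, or the list has no such group, it is *stuck* and sends STOP.
- It draws all vectors of the step independently from $\mathcal N(c\phi_g,N)$.

### 3.1 Concentration Lemmas

Consider one phase under informed advice. Assume that it starts with the invariant
$$\|\theta_u\|^2_{B_g^{-1}}\le1\qquad\text{for all }g\text{ and }u\in R_g.\tag{3.2}$$
This holds in the first phase. For a row $u$ and a step $i$ that selected it, write
$$\chi_i=c\sqrt{w_{gu}}\,\phi_g,\qquad\zeta_i^j=\psi_i^j-\chi_i,\qquad N_i=w_{gu}N.$$

**Event A.**

**Claim 3.3.** *The following hold w.h.p.*

*(a) For every row $u$ and every $0\le j\le\Lambda$, $\sum_i\zeta_i^j\zeta_i^{j\top}\preceq V_u/16$ and $\|V_u\|\le\mathrm{poly}$.*

*(b) The advice does not get stuck.*

*Proof.* (a) Selection depends on $\psi^{\rm sel}$. So, given the past and the selection, $\zeta_i^0\sim\mathcal N(0,N_i)$. Apply Lemma 2.3 with
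$$G_k=\tfrac1{300}\big(V_u\text{ before step }k\big)+\textstyle\sum_{i\le k}N_i,$$
where $N_i=0$ for steps that do not select $u$ or are not taken. Claim 3.1a gives the trace condition. Since $W_u=V_u-300\sum_iN_i\succ0$, we end with $9G_b\preceq9V_u/150\preceq V_u/16$. For $j\ge1$, condition on line 2 and apply the lemma with the same $G_k$.

The case $j=0$ gives $V_u\preceq\lambda I+2\sum_i\chi_i\chi_i^\top+V_u/8$. As $\|\chi_i\|^2\le\Lambda r$, we get $\|V_u\|\le\mathrm{poly}$.

(b) By Fact 2.1 and Claim 3.1a, w.h.p. both vectors read in line 2(c) satisfy $\sqrt{w_{gu}}\|\psi-c\phi_g\|_{W_u^{-1}}\le1/10$, in every step and for all $u\in R_g$. Then every row of Claim 3.2b is selected. Also, every selected row has $\|\psi_i^0\|_{W_u^{-1}}\ge1$.

Subtracting $300N_i$ multiplies $\det W_u$ by at least $1-300\Lambda^{-3}\ge3/4$. Adding $\psi_i^0\psi_i^{0\top}$ then at least doubles it. So a row selected $k$ times has $(3/2)^k\le(\|V_u\|/\lambda)^r$, which gives $k\le r\Lambda$.

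A level-$\ell$ step selects at least $D/\ell$ rows. There are thus at most $nr\Lambda\ell/D<b_\ell$ such steps, and the lists never run out. Each unused list is independent of the past. It misses a set of mass $\Lambda^{-2}$ with probability at most $e^{-\Lambda}$. □

**Event B.**

**Claim 3.4.** *Let $u$ not be overloaded, and let $v\in\mathbb R^r$ be determined by the end of line 2. Then w.h.p.*
$$|\langle\hat\theta_u-\theta_u,v\rangle|\le\kappa\|v\|_{W_u^{-1}}.$$

*Proof.* Condition on the earlier phases, the lists and line 2. Write $V=V_u$ and $y_i=\langle\theta_u,\chi_i\rangle+\eta_i$. Line 2 does not read this phase's rewards, so the $\eta_i$ remain independent. By Claim 3.2a they have variance proxy $\sigma^2$.

Since $N\preceq\sigma^2B_g^{-1}$, invariant (3.2) shows that $\langle\theta_u,\zeta_i^j\rangle$ has variance at most $\sigma^2$. Thus, for fixed $j\ge1$, the variables $\xi_i^j=\eta_i-\langle\theta_u,\zeta_i^j\rangle$ are independent and centered, with variance proxy $2\sigma^2$.

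Put $e^j=V^{1/2}(\vartheta^j-\theta_u)$. Substituting $V=\lambda I+\sum_i\psi_i^0\psi_i^{0\top}$ into (3.1) gives
$$e^j=F_je^{j-1}+V^{-1/2}\Big(\sum_i\psi_i^0\xi_i^j-\lambda\theta_u\Big),\qquad F_j=V^{-1/2}\sum_i\psi_i^0(\zeta_i^0-\zeta_i^j)^\top V^{-1/2}.$$
Claim 3.3a and $\sum_i\psi_i^0\psi_i^{0\top}\preceq V$ give $\|F_j\|\le1/2$. Normalize $\|v\|_{V^{-1}}=1$ and unroll the recursion. Then $\langle e^\Lambda,V^{-1/2}v\rangle$ has three kinds of terms.

- The initial error contributes at most $2^{-\Lambda}\|\theta_u\|_V\le\sigma$.
- The terms $\lambda\theta_u$ contribute at most $2\sqrt{\lambda r}=2\sigma$.
- The noise of iteration $j$ is multiplied by $F_\Lambda\cdots F_{j+1}$, which is independent of $(\xi_i^j)_i$. Given this product, of norm at most $2^{j-\Lambda}$, the contribution has variance proxy $2\sigma^24^{j-\Lambda}$. So w.h.p. it is at most $2\sigma\sqrt\Lambda\,2^{j-\Lambda}$.

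The total is at most $(4\sqrt\Lambda+3)\sigma\le\kappa$. Finally, $V^{-1}\preceq W_u^{-1}$. □

Event B is that this bound holds for every $v=\phi_g$ and every column $v$ of every $A_g^{-1/2}$.

**Event C.** With $R_g$ as in line 6, let $\bar\phi_g=H_g^{-1}\frac1D\sum_{u\in R_g}\hat\theta_u\langle\theta_u,\phi_g\rangle$.

**Claim 3.5.** *W.h.p., $\|\hat\phi_g-\bar\phi_g\|_{H_g}\le3\kappa$ for all $g$.*

*Proof.* Condition on everything before line 6. One column sample yields a vector with mean $\bar\phi_g$. Its expected squared $H_g$-norm is at most $\frac2D\sum_{u\in R_g}\|\hat\theta_u\|^2_{H_g^{-1}}\le2r$. So a batch average is within $\kappa$ of $\bar\phi_g$ with probability at least $0.9$, and w.h.p. more than half of them are. Each of those is a valid choice in line 6, and every valid choice is within $2\kappa$ of one of them. □

### 3.2 Bounding Error Terms

**Lemma 3.6.** *Under Events B and C, invariant (3.2) holds after the phase. If $g$ is not uncovered when line 2 ends, then after the phase*
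$$\|\hat\phi_g-\phi_g\|^2_{B_g}\le s/2,\qquad|\langle\hat\theta_u,\hat\phi_g\rangle-M(u,g)|\le\sqrt{s/2}\quad\text{for }u\in R_g.$$

*Proof.* Let $x_u=\hat\theta_u-\theta_u$. A row that survives line 4 has $w_{gu}=1$. Summing the squared bound of Event B over the columns of $A_g^{-1/2}$ gives
$$\|x_u\|^2_{A_g^{-1}}\le\kappa^2\operatorname{tr}(A_g^{-1}W_u^{-1})\le\kappa^2\rho.\tag{3.3}$$
Hence $\|x_u\|^2_{H_g^{-1}}\le\rho$. After line 7 we have $\|\theta_u\|^2_{H_g^{-1}}\le4\rho$, which is (3.2).

Now suppose $\|\phi_g\|^2_{A_g}\le2$. With sums over $R_g$ as in line 6, Event B gives $\frac1D\sum_u\langle x_u,\phi_g\rangle^2\le2\kappa^2$. Moreover,
$$H_g(\phi_g-\bar\phi_g)=\kappa^2A_g\phi_g+\frac1D\sum_u\hat\theta_u\langle x_u,\phi_g\rangle.$$
Take the inner product with $\phi_g-\bar\phi_g$ and apply Cauchy–Schwarz. This gives $\|\phi_g-\bar\phi_g\|_{H_g}\le\sqrt{2\kappa^2+2\kappa^2}=2\kappa$. By Event C, $\|\hat\phi_g-\phi_g\|_{H_g}\le5\kappa$. Therefore
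$$\|\hat\phi_g-\phi_g\|^2_{B_g}\le100\rho\kappa^2=2500s/\Lambda\le s/2.$$
The prediction error is $\langle\hat\theta_u,\hat\phi_g-\phi_g\rangle+\langle x_u,\phi_g\rangle$. By line 7 and (3.3), its magnitude is at most $(5+\sqrt2)\kappa\sqrt\rho\le\sqrt{s/2}$. □

### 3.3 Guessing the Advice

Call an output *successful* if there are groups of total $\omega$-mass at least $7/8$ on which all its predictions have error at most $\varepsilon$. Let $\mathcal K=nr^2\Lambda^{12}/D$.

**Theorem 3.7.** *Run `Decode` on one data set with $\lceil e^{4\mathcal K}\rceil$ independent blind advice sequences. W.h.p., some output is successful.*

*Proof.* First use informed advice. Initially all groups are live. By Claim 3.3b, the live groups left uncovered in a phase have mass at most $(\Lambda/10)\Lambda^{-2}$. By Lemma 3.6, the other live groups stay live and the invariant persists. The total mass lost is at most $1/100$, and the last phase has $s/2\le\varepsilon^2$. So informed advice succeeds w.h.p. By Markov's inequality, w.h.p. over the data, its conditional success probability is at least $1/2$.

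Fix such data, and let $Q$ and $P$ be the laws of informed and blind advice. We bound $\mathrm{KL}(Q\|P)$ by the chain rule. A symbol contributes at most $\Lambda$. For a vector, note that $\mu$ minimizes the nonnegative quadratic
$$q(z)=r\Lambda^6\|z\|^2_{A_g}+\sigma^{-2}\|z-c\hat\phi_g\|^2_{B_g},$$
so $\|z-\mu\|^2_{N^{-1}}\le q(z)$. Informed advice names only live groups that satisfy Claim 3.2a. Hence, on every path, a level-$\ell$ vector contributes
$$\tfrac12\|c\phi_g-\mu\|^2_{N^{-1}}\le\tfrac12q(c\phi_g)\le\frac\Lambda{2\ell}(r\Lambda^6+r\Lambda^5)\le\frac{r\Lambda^7}\ell.$$
A step has $\Lambda+2$ vectors, so a phase contributes at most
$$(b+1)\Lambda+\sum_\ell b_\ell(\Lambda+2)r\Lambda^7/\ell=O(nr^2\Lambda^{10}/D).$$
Thus $\mathrm{KL}(Q\|P)\le\mathcal K$. Data processing gives $\frac12\ln\frac1{P(\text{success})}-\ln2\le\mathcal K$, so $P(\text{success})\ge e^{-3\mathcal K}$. All attempts fail with probability at most $\exp(-e^{\mathcal K})$. □

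## 4 From Weak Prediction to Low Regret

Throughout this section, $\varepsilon\in[1/T,1/2]$ and $r^2\le m\le\mathrm{poly}$. A procedure is *$(m,\varepsilon)$-cheap on $E$* if it samples only entries of $E$, in $\widetilde O(1)$ adaptive batches, each with $\widetilde O(m/\varepsilon^2)$ samples per row.

### 4.1 Entrywise Estimation on an Arbitrary Pattern

**Lemma 4.1.** *Suppose $E$ occupies $n\ge32r^2K/m$ rows, each with more than $\Delta/2$ and at most $\Delta$ entries, where $\Delta>m$. There is an $(m,\varepsilon)$-cheap procedure that abstains on at most $|E|/8$ entries. W.h.p., only $\widetilde O(r^2K/m)$ of its predictions have error above $3\varepsilon$.*

*Proof.* Let $D=\lfloor|E|/(16K)\rfloor$. The assumptions give $1\le D\le n$ and
$$n\Delta/D\le64K.\tag{4.1}$$
Split each column into groups of size $D$. Abstain on the leftover entries, of which there are at most $|E|/16$.

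*Procedure.* Put each grouped entry in a training set independently with probability $p=m/\Delta$. Label it with the mean of $\lceil2\Lambda/\varepsilon^2\rceil$ rewards. W.h.p., every label has error at most $\varepsilon$. A predictor *misses* a training entry if it predicts a value more than $2\varepsilon$ from the label. Abstention is not a miss.

Start with unit weights on the training set, and repeat the following $\Lambda$ times.

1. Let $\omega$ be the distribution that the weights induce on groups. If the training set is empty, use any $\omega$.
2. Run the procedure of Theorem 3.7 with fresh data.
3. Keep the output that misses the least weight, and double the weights of its misses.

The final predictor abstains if any kept output does. Otherwise it returns their median. By Claim 3.1b, this adds at most $4|E|/\Lambda\le|E|/16$ abstentions.

*Training error.* W.h.p., each kept output misses at most $1/8$ of the weight. The final total weight is then at most $|E|(9/8)^\Lambda<2^{\Lambda/2}$. So each training entry is missed fewer than $\Lambda/2$ times, and the median makes no error above $3\varepsilon$ on the training set.

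*Generalization.* Draw in advance the advice seeds and the column samples. Also draw a row-sample table for every list position and every group that could occupy it. The learner reads only the parts of these tables that it requests. Condition on all of these draws, which are independent of the training set.

A final predictor is now specified by its lists and by the $\Lambda$ indices of the kept attempts. So it belongs to a fixed family of size at most $e^{6\Lambda\mathcal K}$. A fixed predictor with $k$ errors has none in the training set with probability at most $e^{-pk}$. By a union bound and (4.1), w.h.p. our predictor has at most
$$7\Lambda\mathcal K/p=O(\Lambda^{13}r^2K/m)$$
errors.

*Cost.* A row has at most $m$ training entries in expectation, and gives $\widetilde O(r^2/\varepsilon^2)$ row samples. Its expected number of column samples is
$$\widetilde O\Big(\frac\Delta D\cdot\frac{r^2}{\varepsilon^2}\Big)=\widetilde O\Big(\frac{Kr^2}{n\varepsilon^2}\Big)=\widetilde O(m/\varepsilon^2).$$
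Chernoff bounds give the budget w.h.p. If it would be exceeded, stop and predict arbitrarily. □

**Theorem 4.2.** *For every $E\subseteq[S]\times[K]$, an $(m,\varepsilon)$-cheap procedure estimates all entries of $E$ so that, w.h.p., only $\widetilde O(r^2K/m)$ rows contain an error above $3\varepsilon$.*

*Proof.* Process $\Delta=K,K/2,\dots$, maintaining that each row has at most $\Delta$ unestimated entries. Once $\Delta\le m$, estimate all remaining entries directly.

Otherwise, call a row *heavy* if it has more than $\Delta/2$ unestimated entries. While at least $32r^2K/m$ rows are heavy, apply Lemma 4.1 to their unestimated entries. A call on $n$ rows leaves at most $n\Delta/8$ of these entries, so at most $n/4$ rows stay heavy. When the loop ends, give arbitrary estimates to the remaining heavy rows and halve $\Delta$.

There are $O(\log K\log S)$ calls, and $O(r^2K\log K/m)$ rows receive arbitrary estimates. □

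### 4.2 The Regret Bound

**Theorem 4.3.** *There is an algorithm with $\mathrm{Reg}=\widetilde O(r\sqrt{(S+K)T})$ for every $\nu$ and every $M\in[-1,1]^{S\times K}$ of rank at most $r$.*

*Proof.* Assume $r\sqrt{S/T}\le1/2$, since otherwise the bound is trivial. Low-probability failures contribute $O(1)$.

*Frequency classes.* As in [16], we first sort contexts by frequency. Play arbitrarily for $T_0=\lceil\Lambda\sqrt{ST}\rceil$ rounds, and let $n_u$ count the arrivals of $u$. By Chernoff bounds, the following hold w.h.p.

- Contexts with $n_u<\Lambda$ have $\nu(u)\le2\Lambda/T_0$. Playing arbitrarily on them costs $O(\sqrt{ST})$ in total.
- All other contexts have $\nu(u)T_0\in[n_u/2,2n_u]$.

Split the latter into $O(\log T)$ classes by $\lfloor\log_2n_u\rfloor$, and treat each class $U$ separately. Within $U$, the probabilities differ by a factor of at most 8. In particular, $\nu(u)\le8/|U|$.

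*Elimination.* Initially all arms are active in every row. For $\varepsilon=1/2,1/4,\dots$, while $\varepsilon\ge r\sqrt{S/T}$, apply Theorem 4.2 to the active entries with
$$m_\varepsilon=r^2+\varepsilon r\sqrt{KT}/|U|.$$
In each row, keep the active arms whose estimates are within $6\varepsilon$ of the largest. An arriving context plays its next requested sample. If it has no request, it plays any active arm.

Suppose a row's estimates were $3\varepsilon$-accurate at every scale through $\varepsilon$. Then it retains a best arm, and all its active arms have gap at most $12\varepsilon$. We split the regret into three parts.

1. *Rows accurate at all earlier scales, during scale $\varepsilon$.* Their gaps are at most $24\varepsilon$. Seeing every context of $U$ once takes $O(|U|\log S)$ arrivals from $U$ in expectation. So this scale costs
$$\widetilde O(|U|m_\varepsilon/\varepsilon)=\widetilde O(Sr^2/\varepsilon+r\sqrt{KT})=\widetilde O(r\sqrt{ST}+r\sqrt{KT}).$$
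2. *Rows first inaccurate at scale $\varepsilon$, after that scale.* Active sets only shrink, so their gaps remain at most $24\varepsilon$. There are $\widetilde O(r^2K/m_\varepsilon)$ such rows. Their identities depend only on the requested rewards and the algorithm's coins, which are independent of the arrivals after round $T_0$. They cost
$$\widetilde O\Big(\varepsilon\cdot\frac{r^2K}{m_\varepsilon}\cdot\frac T{|U|}\Big)=\widetilde O(r\sqrt{KT}).$$
3. *Rows accurate throughout, after the last scale.* They cost $O(r\sqrt{ST})$.

Summing over scales and classes completes the proof. □

## 5 Lower Bounds for Low-Rank Bandits

> **Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for $r\ge C$ and $T\ge K^9$. For every algorithm, there is an instance of rank at most $r$ with standard Gaussian noise on which*
>
> *(a) $\mathrm{Reg}\ge c\,r\sqrt{KT}$, if $S,K\ge r^{C\log\log r}$;*
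>
> *(b) $\mathrm{Reg}\ge r\,e^{-C\sqrt{\log r}}\sqrt{KT}$, if $S,K\ge r^2$.*

A matching is *induced* if no other edge joins two of its endpoints. A *$(v,d,\chi)$-graph* is a $d$-regular bipartite graph with $v$ vertices per side whose edges are partitioned into $\chi$ induced matchings, called colors. Graphs of this kind go back to Ruzsa and Szemerédi [20].

### 5.1 From Induced Matchings to Regret

**Lemma 5.2.** *Suppose a $(v,d,\chi)$-graph exists with $d\ge32$. If $S,K\ge vd$ and $T\ge K^9$, every algorithm has regret at least $d\sqrt{KT}/400$ on some instance of rank at most $4\chi$.*

*Proof.* Give each left vertex $d$ contexts and each right vertex $k=\lfloor K/v\rfloor\ge d$ arms. Write $x(u)$ and $y(a)$ for the vertices that own $u$ and $a$. Let $\nu$ be uniform on these $vd$ contexts. All unused rows and columns are zero.

*The instance.* Number the edges of each color $j$ with distinct integers in $[v]$. For a vertex $x$ incident to color $j$, let $f_j(x)$ be the number of its edge. Put $\gamma=1/(dv^2)$ and
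$$\Gamma(x,y)=\gamma\sum_{j\text{ incident to both }x\text{ and }y}\big(f_j(x)-f_j(y)\big)^2.$$
Expanding the squares shows that $\Gamma$ has rank at most $3\chi$. Its values lie in $\{0\}\cup[\gamma,1]$. It vanishes on every edge, because the matchings are induced.

Each edge $e=(x,y)$ defines a *block* of $dk$ context–arm pairs. Independently for each $e$, choose a uniform pair $(u_e,a_e)$ in its block, called its *needle*. Let $\tau=T/(vd)$ and $\varepsilon=\frac1{100}\sqrt{dk/\tau}$, and define
$$M(u,a)=-\Gamma(x(u),y(a))+\varepsilon\sum_j\mathbf 1\big[u\in\{u_e:e\text{ has color }j\}\big]\,\mathbf 1\big[a\in\{a_e:e\text{ has color }j\}\big].$$
This matrix has rank at most $4\chi$. Since $d^2\le vd\le K$ and $T\ge K^9$,
$$\varepsilon d\le\gamma/2,\qquad\varepsilon^2\lceil2\varepsilon T/\gamma\rceil\le10^{-4}.\tag{5.1}$$

Call an entry *costly* if $\Gamma>0$ there. A costly entry has mean in $[-1,-\gamma/2]$. At any other entry, a color contributes only if $u=u_e$ and $a=a_e$ for the same edge $e$. So a non-costly entry has mean $\varepsilon$ if it is a needle, and 0 otherwise.

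A context owns a needle with probability $1-(1-1/d)^d\ge0.6$. The optimal policy therefore earns at least $0.6\,\varepsilon T$ in expectation.

*Finding one needle.* Let $L=\lceil32\tau\rceil$ and $L'=\lceil2\varepsilon T/\gamma\rceil$. Fix $e$. Stop the interaction after $L$ pulls in block $e$, after $L'$ costly pulls, or at time $T$, whichever comes first. Let $Z_e$ count the pulls of needle $e$ up to then, truncated at $2\tau$.

Compare with the null instance obtained by deleting $u_e$ and $a_e$ from the two sets of their color. Under the null, needle $e$ is independent of the history, so $\mathbb E_{\rm null}Z_e\le L/(dk)$.

The two instances differ only at needle $e$ and at costly entries, by at most $\varepsilon$ each. Averaged over the needles, the divergence from the null stopped history to the true one is therefore at most
$$\frac{\varepsilon^2}2\Big(\frac L{dk}+L'\Big)\le0.002,$$
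by (5.1). As in the classical bandit lower bound [2], Pinsker's and Jensen's inequalities give
$$\mathbb EZ_e\le\frac{33\tau}{1024}+2\tau\sqrt{0.001}\le\frac\tau{10}.$$

*Summing over blocks.* If the learner makes at least $L'$ costly pulls, its total mean reward is at most $\varepsilon T-\gamma L'/2\le0$. Suppose it makes fewer. Except with probability $vd\,e^{-\tau/3}\le0.01$, no context arrives more than $2\tau$ times.

At most $T/L\le vd/32$ blocks reach $L$ pulls, and their needles receive at most $2\tau\cdot vd/32=T/16$ pulls in total. Every other needle receives $Z_e$ pulls. The learner's expected reward is thus at most
$$\varepsilon T\Big(\frac1{10}+\frac1{16}+\frac1{100}\Big)\le0.2\,\varepsilon T.$$
Its regret, averaged over instances, is at least $0.4\,\varepsilon T=0.004\,d\sqrt{vkT}\ge d\sqrt{KT}/400$. □

### 5.2 The Graphs

*Proof of Theorem 5.1.* (a) We use a toroidal version of the construction of Fischer et al. [9]. Let $d=\lfloor r/16\rfloor$ and $h=2\lceil4\ln(2d)\rceil$. By Hoeffding's inequality, a fixed $z\in\{\pm1\}^h$ has $|\langle z,z'\rangle|>h/2$ for at most a $1/d$ fraction of all $z'$. So we can greedily choose a set $Z$ of $d$ sign vectors whose pairwise inner products are at most $h/2$ in absolute value.

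Take $\mathbb Z_{2h}^h$ on each side, and join $x$ to $x+z$ for each $z\in Z$. Color this edge by $z$ and by which of the four consecutive intervals of length $h/2$ contains $\langle x,z\rangle\bmod2h$.

Suppose $(x,x+z)$ and $(x',x'+z)$ share a color, and $x'+z=x+z'$ for some $z'\in Z$. Then
$$\langle z',z\rangle\equiv h+\langle x'-x,z\rangle\pmod{2h},$$
and this residue lies in $(h/2,3h/2)$. That forces $z'=z$ and $x'=x$, so every color is an induced matching. We obtain a $((2h)^h,d,4d)$-graph, with $(2h)^h=r^{O(\log\log r)}$. Apply Lemma 5.2.

(b) We use the construction of [20]. Let $v=\lfloor r/4\rfloor$. By Behrend's theorem [5], some set of integers $Z\subseteq[0,v/2)$ of size $d\ge ve^{-O(\sqrt{\log v})}$ contains no nontrivial three-term arithmetic progression. Take $\mathbb Z_v$ on each side, join $x$ to $x+z$ for $z\in Z$, and color this edge $2x+z\bmod v$.

Suppose $(x_1,x_1+z_1)$ and $(x_2,x_2+z_2)$ share a color, and $x_2+z_2=x_1+z_3$ with $z_3\in Z$. Then $z_1+z_2=2z_3$, so $z_1=z_2=z_3$ and $x_1=x_2$. We obtain a $(v,d,v)$-graph with $vd\le r^2$. Apply Lemma 5.2. □
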